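\documentclass[12pt]{amsart}
\usepackage[margin=3cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks,citecolor=blue,urlcolor=blue]{hyperref}

\theoremstyle{plain}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Lemma}[Theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{Definition}[Theorem]{Definition}
\newtheorem{Example}[Theorem]{Example}

\newcommand{\N}{\mathbb N}
\newcommand{\mi}{\operatorname{mi}}
\newcommand{\content}{\operatorname{content}}
\newcommand{\LM}{\mathcal{LM}}

\title{Teachers, Oracles and Busy Beavers}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\begin{abstract}
We construct a polynomial-time decidable family whose $n$th set can be learned in time $O(\log n)$ from two examples selected by a teacher, while a learner with a membership oracle instead needs $B(\log n-O(1))$ examples and queries on one of the first $n$ sets. Here $B$ is the busy beaver function, and no uniformly decidable family is harder. More generally, for families of computably enumerable sets we prove matching upper and lower bounds on the cost of replacing a teacher by an oracle, in terms of the mind changes and queries used when the teacher is present.
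\end{abstract}

\maketitle

\section{Introduction}

How much can a teacher save a learner who already has a membership oracle? The teachers in question are those of Beros and de la Higuera \cite{BH}: computable devices that watch an enumeration of the target and decide which of its elements the learner sees. Only the learner's work is charged, and it is measured against the least index $n$ of the target. The main result of \cite{BH} is that some family can be learned in polynomial run-time with a teacher but not with an oracle, a gain described there as exponential. This leaves open how large the gain can be, and whether it has any limit.

We answer both questions. Let $B(\ell)$ be the largest number with a description of at most $\ell$ bits. Suppose that, with a teacher, a family can be learned using $m(n)$ mind changes and $q(n)$ membership queries. We prove that it can then be learned from the oracle alone in time
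\[
B\big(\log (n+1)+\log(m(n)+1)+q(n)+O(1)\big).
\]
As soon as one mind change or one query is allowed, this bound is attained, up to the additive constant and a factor of four in $n$. The lower bound counts only examples and queries, so the learner may compute for free, and it holds for randomized learners. For $m=1$ and $q=0$ the hard family is decidable in polynomial time and the teacher passes just two elements. Thus the gap of \cite{BH} widens from polynomial versus exponential to logarithmic versus a function that outgrows every computable one.

Teaching has mostly been measured by the size of teaching sets \cite{GK,ZLHZ}. Recently, Mansouri et al.\ \cite{MPVZ} studied both teaching sets and membership queries for language generation, without computability requirements, and Mehrotra et al.\ \cite{MSVY} characterized when a target-dependent number of distinct examples suffices for identification. Jain and Kinber \cite{JK} studied mind changes as a function of the index. Apart from \cite{BH}, the result closest to our lower bound is due to Chen, Ma and Li \cite{CML}. They show that, for a uniformly decidable class, the length up to which a learner must see all labelled strings is computably bounded exactly when equality of members is decidable. Butoi and Cotterell \cite{BC} prove that sample bounds for generating context-free languages with feedback cannot be computed. Neither result involves a teacher or identifies a rate of growth.

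Several of our tools are borrowed. Marking elements that name the target, and placing them beyond the learner's queries, is the idea of \cite[Lemma 3.7]{BH}. The upper bound uses locking sequences \cite{BB}. The exchange of $q$ queries to a c.e.\ set for $2^q$ changes of an approximation comes from the theory of bounded queries \cite{BGH}. The facts about $B$ that we need are standard \cite{An,VS}. What is new is the resulting tight comparison of teachers with oracles, and the family that attains it.

\section{Background}

We work with learning in the limit from text \cite{Gold}, in the setting of \cite{BH}.

\begin{Definition}
An \emph{indexed family} is a uniformly computably enumerable (c.e.) sequence $\mathcal F=\{F_n\}_{n\in\N}$ of non-empty subsets of $\N$, possibly with repetitions. The least index of a member $F$ is written $\mi(F)$. The family is \emph{uniformly decidable} if the relation $x\in F_n$ is decidable.
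\end{Definition}

The following notation is used throughout.

\begin{enumerate}
\item Logarithms are binary. The set of entries of a string $\sigma$ is $\content(\sigma)$. An \emph{enumeration} of $F$ is an infinite sequence whose set of entries is $F$.

\item $[a_1,a_2,a_3,a_4]$ is the number whose binary expansion is a $1$ followed by self-delimiting binary codes of $a_1,\dots,a_4$, in this order. It exceeds every $a_i$, and its first two entries can be read in time $O(\log(a_1+a_2+2))$.

\item $U$ is a fixed optimal machine from binary strings to $\N$, and $C(x)=\min\{|\pi|:U(\pi)=x\}$ is plain Kolmogorov complexity. For real $\ell$ we put
\[
B(\ell)=\max\big(\{0\}\cup\{x:C(x)\le \ell\}\big).
\]
By optimality, for each partial computable $f$ there is a constant $c$ such that
\begin{equation}\label{opt}
C(f(\pi))\le|\pi|+c\quad\text{and hence}\quad f(\pi)\le B(|\pi|+c)
\end{equation}
whenever $f(\pi)$ is defined. In particular, for any fixed $c$, $B(\ell-c)$ eventually exceeds every computable function of $\ell$.

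\item We fix a machine which, on input $\ell$, dovetails the computations $U(\pi)$ with $|\pi|<\ell$. The number of these that halt is $\Omega_\ell<2^\ell$. The steps at which the machine discovers them are $t_{\ell,0}<t_{\ell,1}<\dots<t_{\ell,\Omega_\ell-1}$.
\end{enumerate}

The next lemma is a version of a known fact; see \cite[Section 4.1]{VS}. We prove it because we need it with no error term depending on $\ell$.

\begin{Lemma}\label{tail}
For every $K\ge1$ there is a number $d(K)\in\N$ such that, whenever $C(x)\le\ell-d(K)$, at least $K$ of the times $t_{\ell,i}$ exceed $x$.
\end{Lemma}

\begin{proof}
Let $\pi$ be a shortest description of $x$, let $\delta=\ell-|\pi|\ge0$, and suppose that exactly $j<K$ of the times exceed $x$. From self-delimiting codes of $\delta$ and $j$, followed by $\pi$, we can compute $\ell$ and $x$. Run the dovetailing for $x$ steps, and then until $j$ further computations halt. All numbers of complexity less than $\ell$ are now known, so we can output a number of complexity at least $\ell$. By \eqref{opt},
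\[
\delta=\ell-|\pi|\le2\log(\delta+1)+2\log(K+1)+c_0
\]
for an absolute constant $c_0$. Take $d(K)$ larger than every $\delta$ satisfying this inequality.
\end{proof}

We now fix the machine model and the measures of cost.

\begin{Definition}
A \emph{learner} is a multitape Turing machine that reads a stream of numbers bit by bit and announces hypotheses. A \emph{fetch} moves it, in one step, to the beginning of the next number in the stream. An \emph{oracle learner} can also \emph{query} whether a number it has written down belongs to the target. A \emph{randomized} learner has, in addition, a tape of fair random bits. Learners are deterministic unless we say otherwise.

An announcement that repeats the current hypothesis is ignored. Each hypothesis after the first is a \emph{mind change}. A run \emph{identifies} $F$ if it has a last hypothesis and this is an index of $F$. The \emph{run-time} is then the number of steps up to the last hypothesis, and the \emph{access cost} is the number of \emph{accesses} (fetches and queries) among these steps. A learner \emph{learns} $\mathcal F$ if it identifies every member on every enumeration of that member.
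\end{Definition}

A learner presented as a function on strings, defined on all initial segments of enumerations of targets, takes this form when it is run on successive initial segments.

\begin{Definition}
A \emph{learner-teacher pair} $(M,T)$ works in rounds. In each round the teacher $T$, a total computable procedure, receives the next element of the enumeration and the answers to the queries made so far. It may append to the stream of $M$ finitely many elements that it has already received. Then $M$ performs one step, unless it is waiting to fetch an element that has not been supplied. Only the steps of $M$ count towards run-time.
\end{Definition}

As in \cite{BH}, PRT[T], PRT[O] and PRT[T,O] consist of the families learnable in run-time polynomial in $\mi(F)$ with a teacher, an oracle, and both, respectively. For PSD[O], the polynomial bounds only the number of distinct elements read and the number of queries. A PSD[O]-learner therefore has polynomial access cost on repetition-free enumerations.

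All these costs are counted up to convergence. This is the reading under which sets of bounded size are PRT[O]-learnable, as in \cite[Example 3.3]{BH}. Our lower bounds for oracle learners hold a fortiori if later queries are charged too.

\section{Run-Time Without a Teacher}\label{upper-sec}

\begin{Definition}
Let $m,q:\N\to\N$ be computable and non-decreasing. An indexed family is \emph{$(m,q)$-learnable} if some learner-teacher pair identifies each member $F$, on each enumeration, with at most $m(\mi(F))$ mind changes and at most $q(\mi(F))$ queries in the entire run. The \emph{weight} of $(m,q)$ is the function
\[
w(n)=\big\lceil\log\big((n+1)(m(n)+1)\big)\big\rceil+q(n).
\]
\end{Definition}

This definition places no limit on time. Every family in PRT[T] is $(p,0)$-learnable for some polynomial $p$. Our aim in this section is to bound the time that an oracle learner needs in terms of $w$. There is no such bound in the opposite direction.

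\begin{Example}
Let $F_0=\N$ and $F_n=\{1,\dots,n\}$ for $n\ge1$. An oracle learner queries $0,1,2,\dots$ until it knows the target, so the family is in PRT[O]. It is not $(m,0)$-learnable for any $m$. As in \cite[Lemma 3.8]{BH}, a successful pair can be led to conjecture $F_1,F_2,\dots,F_r$ in turn, for any $r$, on an initial segment of an enumeration of $F_0$.
\end{Example}

For uniformly decidable families, Gold's identification by enumeration \cite{Gold} already gives a bound.

\begin{Proposition}\label{decidable}
Every uniformly decidable family has an oracle learner with run-time at most $B(\log(n+1)+O(1))$ on the target of minimal index $n$.
\end{Proposition}

\begin{proof}
At stage $s$ the learner queries $0,\dots,s$ and announces the least $j\le s$, if there is one, such that $F_j$ agrees with the answers. The time needed to complete stage $s$ has a computable bound $g(s)$ that does not depend on the target.

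Let $\ell=\lceil\log(n+1)\rceil$, and let $\nu$ be the number of distinct sets $F_j$ with $j<2^\ell$. Writing $\nu-1$ with exactly $\ell$ bits specifies both $\ell$ and $\nu$. From these we can find $s\ge2^\ell$ such that those sets have $\nu$ distinct restrictions to $\{0,\dots,s\}$. From stage $s$ on, the hypothesis is $n$. By \eqref{opt}, $g(s)\le B(\ell+O(1))$.
\end{proof}

For c.e.\ families, agreement with the answers cannot be tested. Instead, the oracle learner will search for a finite run of the given pair after which the hypothesis can no longer change.

Fix a pair $(M,T)$ and a computable list $\sigma_0,\sigma_1,\dots$ of all finite strings of numbers. Let $R^X(\sigma)$ be the record of the first $|\sigma|$ rounds of the pair on input $\sigma$ with oracle $X$. If $\content(\sigma)\subseteq F$, we call $R^F(\sigma)$ an \emph{$F$-run}. Every $F$-run extends to a complete run on an enumeration of $F$.

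\begin{Definition}
A \emph{ranking} is a computable map from finite runs to a computable linear order. It is \emph{sound for $F$} if the $F$-runs attain a largest rank, and every $F$-run of that rank has an index of $F$ as its last hypothesis.
\end{Definition}

\begin{Lemma}\label{ranking}
For each pair and each ranking there are an oracle learner $L$ and a computable function $g$ with the following property. If the ranking is sound for $F$ and $R^F(\sigma_s)$ is an $F$-run of largest rank, then $L$ identifies $F$ in run-time at most $g(s)$, without reading the enumeration.
\end{Lemma}

\begin{proof}
At stage $s$, $L$ uses the oracle to test whether $\content(\sigma_s)\subseteq F$ and, if so, to compute $R^F(\sigma_s)$. If this run has larger rank than all runs found earlier, $L$ announces its last hypothesis, provided there is one. By soundness, the first run of largest rank supplies a correct hypothesis, and this is never replaced. Stage $s$ makes at most $2|\sigma_s|$ queries and terminates whatever the answers are. So we can compute the maximum time $g(s)$, over all sequences of answers, taken by stages $0,\dots,s$.
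\end{proof}

\begin{Theorem}\label{upper}
In each item, $n$ denotes the minimal index of the target.
\begin{enumerate}
\item Every $(m,q)$-learnable family has an oracle learner with run-time at most $B(w(n)+O(1))$.
\item Every $(0,0)$-learnable family has an oracle learner whose run-time is bounded by a computable function of $n$.
\item Every family in $\mathrm{PRT[T,O]}$ has an oracle learner with run-time at most $B(p(n))$ for some polynomial $p$.
\end{enumerate}
\end{Theorem}

\begin{proof}
For (1), give a finite run the rank $(\alpha,\mu)$, where $\alpha$ is its binary string of oracle answers ($1$ for yes) and $\mu$ is its number of hypotheses. Ranks are compared first by $\alpha$ and then by $\mu$. Strings are ordered lexicographically, a proper prefix being smaller than its extensions.

Let $F$ have minimal index $n$. Every $F$-run has $|\alpha|\le q(n)$ and $\mu\le m(n)+1$, so there is a largest rank $(\alpha^*,\mu^*)$. Extend an $F$-run of this rank to a complete run on an enumeration of $F$. Any further query or hypothesis would increase the rank, so none occurs. As the complete run identifies $F$, the ranking is sound for $F$, and $\mu^*\ge1$.

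We claim that an $F$-run of largest rank can be computed from $(n,\alpha^*,\mu^*)$ without an oracle. Let $F_{n,t}$ be the finite part of $F_n$ enumerated by stage $t$. Search for $s$ and $t$ such that
\[
\content(\sigma_s)\subseteq F_{n,t}\quad\text{and}\quad R^{F_{n,t}}(\sigma_s)\text{ has rank }(\alpha^*,\mu^*).
\]
The search succeeds, because an $F$-run involves only finitely many elements of $F$. For the $s$ and $t$ found, suppose that $R^{F_{n,t}}(\sigma_s)\ne R^F(\sigma_s)$. The first difference is an oracle answer. Since $F_{n,t}\subseteq F$, that answer is $0$ in the former run and $1$ in the latter. Then the $F$-run $R^F(\sigma_s)$ has an answer string larger than $\alpha^*$, which is impossible. This proves the claim.

List all triples $(n,\alpha,\mu)$ with $|\alpha|\le q(n)$ and $1\le\mu\le m(n)+1$ effectively, in order of increasing $n$. Since $m$ and $q$ are non-decreasing, the position of $(n,\alpha^*,\mu^*)$ is less than
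\[
(n+1)(m(n)+1)2^{q(n)+1}\le2^{w(n)+1}.
\]
By the claim, the bound $g(s)$ of Lemma \ref{ranking} is a partial computable function of this position. Now \eqref{opt} gives (1).

For (2), the largest rank always consists of the empty string and $\mu^*=1$. The search therefore succeeds for every index $n$, and $g(s)$ is a total computable function of $n$.

For (3), let the pair have polynomial run-time bound $r$. It may continue to query after it converges, so we use a different ranking: the number of hypotheses alone. The largest rank $\mu^*$ of an $F$-run is at most $r(n)$, and the ranking is sound as before. In an $F$-run, all hypotheses appear in the first $r(n)$ steps of $M$, and these steps query only numbers below $2^{r(n)}$. Put $D=\{x\in F:x<2^{r(n)}\}$. From $n$ and $|D|$ we can compute $D$ by enumerating $F_n$. Given $\mu^*$ as well, we can find $s$ such that $\content(\sigma_s)\subseteq F_n$ and $R^D(\sigma_s)$ has $\mu^*$ hypotheses within the first $r(n)$ steps of $M$. The run $R^F(\sigma_s)$ agrees with it through these steps, so it has largest rank. The triple $(n,|D|,\mu^*)$ has a description of length polynomial in $n$, and \eqref{opt} applies again.
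\end{proof}

\section{Data and Queries Without a Teacher}

We now show that Theorem \ref{upper}(1) is optimal, even if only accesses are charged. A folklore elimination argument shows what the construction has to avoid.

\begin{Proposition}\label{tournament}
If $\mathcal F$ is uniformly decidable and the relation $F_i=F_j$ is decidable, then $\mathcal F$ has an oracle learner with access cost at most $\mi(F)$.
\end{Proposition}

\begin{proof}
Begin with the hypothesis $h=0$. For $j=1,2,\dots$, test whether $F_h=F_j$. If not, find an element of the symmetric difference, query it, and replace $h$ by $j$ if the answer agrees with $F_j$. After the test for $j=\mi(F)$ the hypothesis is $\mi(F)$, and it is never replaced.
\end{proof}

In particular, a uniformly decidable family in which every set describes its own unique index cannot force a large access cost.

\subsection{Late-Marked Sets}

The hard sets will each consist of a common part and one marker, which is created only when a certain computation halts. A learner could simply wait for the markers to be created and query them. To prevent this, we add infinitely many decoy sets with the same common part, which force the learner to go on making accesses while it waits. To accommodate more halting computations than there are indices, we reuse the indices in phases, moving old markers into the common part. Finally, a counter that can be read with $q$ queries tells the teacher the phase to within $m+1$ possibilities.

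Fix computable non-decreasing $m$ and $q$ with $m(0)+q(0)\ge1$. For each $k\in\N$, called a \emph{level}, put
\begin{gather*}
n_k=2^{k+1}-2,\qquad m_k=m(n_k),\qquad q_k=q(n_k),\\
P_k=(m_k+1)2^{q_k}\ge2,\qquad \ell_k=k+\lfloor\log(P_k-1)\rfloor .
\end{gather*}
The sequence $\ell_k$ is computable and strictly increasing. Since $n_k+1<2^{k+1}$ and $P_k\le2^{\ell_k-k+1}$, we have
\begin{equation}\label{weight}
w(n_k)\le\ell_k+2.
\end{equation}

The indices of level $k$ are of three kinds:
\begin{itemize}
\item the \emph{slots} $n_k+2r$, for $0\le r<2^k$, all of which lie between $n_k$ and $2n_k$;
\item the \emph{base index} $n_k+1$;
\item the \emph{decoy indices} $2^{k+1}(2j+1)-1$, for $j\ge1$.
\end{itemize}
Every natural number occurs exactly once in these lists.

A number $[3,n,\phi,z]$ is called a \emph{label} with \emph{owner} $n$ and \emph{phase} $\phi$. The \emph{events} of level $k$ are the numbers $i<\Omega_{\ell_k}$, and the \emph{time} of event $i$ is $t_{\ell_k,i}$. Write $i=(\phi-1)2^k+r$ with $0\le r<2^k$. We say that event $i$ has phase $\phi(i)=\phi$ and owner $n_k+2r$, and we put
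\[
x_{k,i}=[3,\;n_k+2r,\;\phi,\;2^{t_{\ell_k,i}}].
\]
Since $i<2^{\ell_k}$, we have $1\le\phi(i)\le P_k-1$. A slot owns at most one event of each phase. The \emph{markers} of level $k$ are the labels $x_{k,i}$ together with the label $z_k=[3,n_k+1,0,0]$ of phase $0$.

\begin{Definition}
For $0\le\phi<P_k$, let $A_{k,\phi}$ consist of
\begin{enumerate}
\item the \emph{padding} $[0,j,0,0]$, for all $j\in\N$;
\item the \emph{tag} $[1,q_k,m_k,0]$;
\item the \emph{counter} elements $[2,j,0,0]$, for $1\le j\le\lfloor\phi/(m_k+1)\rfloor$;
\item all markers of level $k$ whose phase is less than $\phi$.
\end{enumerate}
Let $\phi_k^*$ be the phase of the last event of level $k$, or $1$ if there are no events, and let $A_k=A_{k,\phi_k^*}$. The family $\LM(m,q)=\{F_n\}_{n\in\N}$ of \emph{late-marked sets} is defined as follows, for $n$ of level $k$:
\[
F_n=\begin{cases}
A_{k,\phi(i)}\cup\{x_{k,i}\}&\text{if $n$ is a slot and $i$ is the last event it owns,}\\
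A_{k,0}\cup\{z_k\}&\text{if $n$ is the base index or a slot owning no event,}\\
A_k\cup\{[3,n,P_k,0]\}&\text{if $n$ is a decoy index.}
\end{cases}
\]
The label adjoined in each case is the \emph{key} of $F_n$.
\end{Definition}

The sets $A_{k,\phi}$ are uniformly c.e.\ and increase with $\phi$, and each contains the markers of all earlier phases. Discovering a new event can therefore only add elements to each $F_n$, so $\LM(m,q)$ is an indexed family.

Three properties follow directly from the definition. First, the key of a member has larger phase than any other label in it, and the owner of the key is an index of that member. Second, all labels in a set of level $k$ have owners of level $k$. Hence sets of different levels differ, and a set of level $k$ has minimal index at least $n_k$. Third, a key of phase $\phi_k^*$ or $P_k$ belongs to $F_n$ for only one $n$, so the set containing it has a unique index.

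\begin{Lemma}\label{teach}
$\LM(m,q)$ is $(m,q)$-learnable, by a pair whose run-time on the target of minimal index $n$ is
\[
O\big((m(n)+1)\log(n+2)+q(n)^2\big).
\]
The teacher passes at most $m(n)+1$ labels. The only other element it may pass is the tag, and it does so only if $q(n)>0$.
\end{Lemma}

\begin{proof}
Let the target be $A_{k,\phi}\cup\{x\}$, with key $x$, and put $u=\lfloor\phi/(m_k+1)\rfloor$. Then $u<2^{q_k}$. The teacher waits for the tag. If $q_k=0$, it knows that $u=0$. Otherwise it passes the tag. The learner reads $q_k$ and determines $u$ by binary search on the counter, with $q_k$ queries of length $O(q_k)$. The teacher obtains $u$ from the answers.

The teacher now goes through the enumeration from the beginning. It passes each label whose phase is at least $u(m_k+1)$ and larger than the phase of every label passed before. The learner announces the owner of each label it receives.

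The key has phase at least $\phi\ge u(m_k+1)$, and every other label of the target has phase less than $\phi$. So the key is passed, nothing is passed after it, and the last hypothesis is correct. The labels passed earlier have distinct phases $\psi$ with $u(m_k+1)\le\psi<\phi$, and there are at most $m_k$ such phases. Since $n\ge n_k$, we have $m_k\le m(n)$ and $q_k\le q(n)$.

Finally, the owner of a label in the target is a slot of level $k$, the base index of level $k$, or $n$ itself. It is therefore at most $2n+1$, and the learner spends $O(\log(n+2))$ steps on each label.
\end{proof}

The learner reads only the beginning of each label. The same bound holds if it is charged for every bit passed to it, since the teacher can wait for the padding element $[0,j,0,0]$ and pass this in place of a label with owner $j$.

We turn to learners without a teacher. The \emph{standard enumeration} of $A_{k,\phi}$ lists its finitely many non-padding elements in increasing order, followed by $[0,0,0,0],[0,1,0,0],\dots$. Let $e_k$ be the standard enumeration of $A_k$. The \emph{reference run} of level $k$ of a randomized oracle learner is its run on $e_k$ with oracle $A_k$. This run depends on the random bits, and it makes sense whether or not $A_k$ is in the family.

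\begin{Definition}
A randomized oracle learner is \emph{$\theta$-persistent} if, for every $k$, its reference run of level $k$ makes infinitely many accesses with probability at least $\theta$.
\end{Definition}

\begin{Lemma}\label{persist}
If a randomized oracle learner identifies each member of $\LM(m,q)$, on each enumeration, with probability at least $\theta$, then it is $\theta$-persistent.
\end{Lemma}

\begin{proof}
Fix $k$, and let $y_1,y_2,\dots$ be the keys of the decoy sets of level $k$. Enumerate $A_k\cup\{y_j\}$ by inserting $y_j$ after the first $j$ entries of $e_k$. Let $E_j$ be the set of random tapes for which the reference run queries $y_j$ or makes more than $j$ fetches. Let $G_j$ be the set of tapes for which the reference run has a last hypothesis and this is an index of $A_k\cup\{y_j\}$.

Outside $E_j$, the run on $A_k\cup\{y_j\}$ coincides with the reference run. Hence $\theta\le\Pr(E_j)+\Pr(G_j)$. The sets $G_j$ are pairwise disjoint, so $\Pr(G_j)\to0$, and
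\[
\theta\le\limsup_j\Pr(E_j)\le\Pr\big(\limsup_jE_j\big).
\]
For a tape that lies in infinitely many $E_j$, the reference run makes infinitely many accesses.
\end{proof}

The next lemma is the heart of the lower bound. We omit a constant number of bits from the number of the last event. The remaining bits determine $A_k$, and so they let us simulate a very large number of accesses. They are nevertheless too few to let us compute a bound on the times of the last events.

\begin{Lemma}\label{late}
Let $M$ be $\theta$-persistent and let $\varepsilon>0$. There is a constant $c$ such that every sufficiently large level $k$ has a slot $j$ with the following properties. The set $F_j$ has no other index, and on some repetition-free enumeration of $F_j$,
\[
\Pr\big[M\text{ identifies $F_j$ with access cost at most }B(\ell_k-c)\big]\le1-\theta+\varepsilon .
\]
\end{Lemma}

\begin{proof}
We may assume that $\varepsilon<\theta$. Fix a rational $\eta$ with $\theta-\varepsilon/2<\eta<\theta$ and an integer $K\ge2/\varepsilon$. Define a partial computable function $f(a,\pi)$, for $a\in\N$ and a binary string $\pi$, by the following procedure.
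\begin{enumerate}
\item Find $k$ with $\ell_k=|\pi|+a$. Let $i_0$ be the number whose binary expansion is $\pi$ followed by $a$ zeros.
\item Wait for event $i_0$ of level $k$, and let $Q$ be its time. All markers of level $k$ and phase less than $\phi(i_0)$ are now known. So we can decide membership in $A_{k,\phi(i_0)}$ and produce its standard enumeration.
\item Simulate $M$ with this oracle and this enumeration. Search for $s$ such that, with probability greater than $\eta$, $M$ makes more than $Q$ accesses in its first $s$ steps. For each $s$ this probability is a rational number that we can compute.
\item Output the maximum of $Q$ and of all numbers queried in the first $s$ steps, over all choices of random bits.
\end{enumerate}
By \eqref{opt} there is a constant $c_f$, independent of $a$ and $\pi$, such that
\[
C(f(a,\pi))\le|\pi|+2\log(a+1)+c_f
\]
whenever $f(a,\pi)$ is defined. Fix $a$ so large that $a-2\log(a+1)-c_f\ge d(K)$, and put $c=d(2^a)$, where $d$ is the function of Lemma \ref{tail}.

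Let $k>a$ be so large that $C(0)\le\ell_k-c$. By Lemma \ref{tail}, $\Omega_{\ell_k}>0$. Write $\Omega_{\ell_k}-1$ with exactly $\ell_k$ bits, and let $\pi$ consist of the first $\ell_k-a$ of them. In the computation of $f(a,\pi)$ we then have
\[
i_0\le\Omega_{\ell_k}-1<i_0+2^a .
\]
So event $i_0$ exists. As $2^a$ divides both $i_0$ and $2^k$, all events from $i_0$ on have the same phase, which is $\phi_k^*$. Step (3) therefore simulates the reference run. Its search succeeds, because $M$ is $\theta$-persistent and $\eta<\theta$. Thus $x=f(a,\pi)$ is defined, and $C(x)\le\ell_k-d(K)$.

We first check that $Q$ is large. The number $B(\ell_k-c)$ has complexity at most $\ell_k-d(2^a)$, so at least $2^a$ events have time exceeding it. Fewer than $2^a$ events have time exceeding $Q$. Hence
\begin{equation}\label{Qlarge}
Q>B(\ell_k-c).
\end{equation}

Next, Lemma \ref{tail} gives a set $I$ of $K$ events whose times exceed $x$. Since $x\ge Q$, they all come after $i_0$ and have phase $\phi_k^*$. The sets $A_k\cup\{x_{k,i}\}$, for $i\in I$, are therefore distinct members of the family, and each has a slot as its only index. Enumerate $A_k\cup\{x_{k,i}\}$ without repetition by inserting $x_{k,i}$ after the first $s$ entries of $e_k$. We have $x_{k,i}>t_{\ell_k,i}>x$, so the reference run never queries $x_{k,i}$ in its first $s$ steps. It also makes at most $s$ fetches in these steps. Consequently, for every random tape, the runs on all $K$ sets agree with the reference run for $s$ steps.

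Let $H$ be the set of tapes for which the reference run makes more than $Q$ accesses in its first $s$ steps, so that $\Pr(H)>\eta$. Let $S_i$ be the set of tapes for which $M$ identifies $A_k\cup\{x_{k,i}\}$ with access cost at most $Q$. For a tape in $H\cap S_i$, the hypothesis held at access number $Q+1$ of the reference run is an index of $A_k\cup\{x_{k,i}\}$. The sets $H\cap S_i$ are therefore pairwise disjoint, and some $i\in I$ satisfies
\[
\Pr(S_i)\le1-\Pr(H)+\frac1K\le1-\theta+\varepsilon .
\]
By \eqref{Qlarge}, the owner of this event is the required slot.
\end{proof}

The three lemmas combine to give the counterpart of Theorem \ref{upper}(1).

\begin{Theorem}\label{lower}
Let $m$ and $q$ be computable and non-decreasing, with $m(0)+q(0)\ge1$, and let $w$ be their weight. The family $\LM(m,q)$ is $(m,q)$-learnable, and the following hold for every randomized oracle learner $M$ and every $\varepsilon>0$.
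\begin{enumerate}
\item Suppose that $M$ identifies each member, on each enumeration, with probability at least $\theta$. Then there is a constant $c$ such that, for all large $n$, some member $F$ with $n\le\mi(F)\le4n$ has a repetition-free enumeration on which
\[
\Pr\big[M\text{ identifies $F$ with access cost at most }B(w(n)-c)\big]\le1-\theta+\varepsilon .
\]
In particular, a deterministic oracle learner for the family has access cost greater than $B(w(n)-c)$ on such an enumeration.
\item With no assumption on $M$, the same conclusion holds with run-time in place of access cost and $\varepsilon$ in place of $1-\theta+\varepsilon$.
\end{enumerate}
\end{Theorem}

\begin{proof}
Learnability is Lemma \ref{teach}. Given $n\ge1$, let $k$ be least with $n_k\ge n$. Then $n_k=2n_{k-1}+2\le2n$, so all slots of level $k$ lie between $n$ and $4n$. Also $w(n)\le\ell_k+2$ by \eqref{weight}. Thus (1) follows from Lemmas \ref{persist} and \ref{late}. For a deterministic learner, take $\theta=1$ and $\varepsilon=1/2$.

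For (2), let $M'$ simulate $M$ and make one additional query after each simulated step, continuing to query forever if $M$ halts. Then $M'$ is $1$-persistent. If $M$ identifies a set in run-time $t$, then $M'$ does so with access cost at most $2t$. Apply Lemma \ref{late} to $M'$, and note that $2B(\ell)\le B(\ell+O(1))$ by \eqref{opt}.
\end{proof}

By Theorem \ref{upper}(2), no such family exists when $m$ and $q$ are both identically zero. When $w(4n)=w(n)+O(1)$, for instance when $m$ is a polynomial and $q$ is constant, the bounds of Theorems \ref{upper}(1) and \ref{lower} differ only by a constant in the argument of $B$.

\section{Polynomial Run-Time}

We now apply these results to the classes compared in \cite[Theorem 3.11]{BH}.

\begin{Definition}
A family \emph{requires $h(n)$ accesses} if every oracle learner that learns it has, for all large $n$, access cost greater than $h(n)$ on some repetition-free enumeration of some member of minimal index at most $n$. A term $O(1)$ in $h$ may depend on the learner.
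\end{Definition}

\begin{Theorem}\label{prt}
\
\begin{enumerate}
\item There is a family for which $x\in F_n$ is decidable in time polynomial in the binary lengths of $x$ and $n$, which is learnable without queries in run-time $O(\log(n+2))$ from a teacher that passes at most two elements, and which requires $B(\log n-O(1))$ accesses.
\item Every family in $\mathrm{PRT[T]}$ has an oracle learner with run-time $B(O(\log(n+2)))$. For every $d\in\N$, some family in $\mathrm{PRT[T]}$ requires $B(d\log n)$ accesses.
\item Every family in $\mathrm{PRT[T,O]}$ has an oracle learner with run-time $B((n+2)^{O(1)})$. For every $d\in\N$, some family in $\mathrm{PRT[T,O]}$ requires $B(n^d)$ accesses.
\end{enumerate}
\end{Theorem}

\begin{proof}
The upper bounds in (2) and (3) are instances of Theorem \ref{upper}. For the three lower bounds, take the families
\[
\LM(1,0),\qquad\LM\big((n+1)^d,0\big),\qquad\LM\big(0,(n+1)^{d+1}\big).
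\]
Lemma \ref{teach} provides the required learner-teacher pairs. The respective weights at $\lfloor n/4\rfloor$ are at least $\log n-O(1)$, $(d+1)\log n-O(1)$ and $(n/4)^{d+1}$. Now apply Theorem \ref{lower}(1) at $\lfloor n/4\rfloor$.

It remains to decide membership in $\LM(1,0)$. Here $P_k=2$ and $\ell_k=k$. Every event has phase $1$, the counter is empty, and $A_k=A_{k,0}\cup\{z_k\}$. A set of level $k$ thus consists of the padding, the tag, $z_k$, and at most one further label. The only non-trivial test is whether $x=[3,n,1,2^t]$ belongs to $F_n$ for a slot $n=n_k+2r$. This holds exactly when event $r$ exists and has time $t$. We can check this by running the dovetailing for $t$ steps, and $t$ is less than the length of $x$.
\end{proof}

By Proposition \ref{decidable}, the bound in (1) is the largest possible for any uniformly decidable family. The family in (1) lies in PRT[T] and outside PSD[O], and it stays outside if the polynomial in the definition of PSD[O] is replaced by any computable function. It therefore strengthens both \cite[Lemma 3.7]{BH} and \cite[Lemma 4.5]{BH}.

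The family that separates PRT[T,O] from PRT[T] and PRT[O] in \cite[Lemma 3.10]{BH} is the union of one family from each of the two smaller classes. The difference between (2) and (3) shows that the two resources together achieve more than any such union. In the next statement, a subfamily inherits its indices and minimal indices from the whole family.

\begin{Theorem}
There is a family, $\mathrm{PRT[T,O]}$-learnable with no mind changes, that is not a finite union of subfamilies each of which is $\mathrm{PRT[T]}$-learnable or $\mathrm{PRT[O]}$-learnable.
\end{Theorem}

\begin{proof}
Take $\LM(0,q)$ with $q(n)=n+1$. It is learnable as stated by Lemma \ref{teach}. Suppose that it is the union of $r$ such subfamilies. By repeating some of them, we may assume that $r$ is a power of two. The proof of Theorem \ref{upper}(1) treats each target separately, so it applies to subfamilies. Hence each of the $r$ subfamilies has an oracle learner with run-time $B(O(\log(n+2)))$.

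Let $M$ choose one of these $r$ learners uniformly at random. On every enumeration of every member, $M$ succeeds in run-time $B(O(\log(n+2)))$ with probability at least $1/r$. As $w(n)>n$, this contradicts Theorem \ref{lower}(2) with $\varepsilon<1/r$.
\end{proof}

\section{Polynomial Size Elements}

The markers of $\LM(1,0)$ are extremely long. Our last theorem shows that a separation for efficiently decidable families with short elements would settle an open problem in complexity theory.

\begin{Definition}
An indexed family is \emph{feasible} if there is a polynomial $p$ such that all elements of $F_n$ have binary length at most $p(n)$, and $x\in F_n$ is decidable in time polynomial in $n$ and the length of $x$. A \emph{tally search problem} is a polynomial-time relation $R(1^n,y)$ whose witnesses $y$ have length polynomial in $n$. It is \emph{easy} if some polynomial-time algorithm finds a witness for $1^n$ whenever there is one.
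\end{Definition}

These are the exponential-time search problems of \cite{IT}, with the input written in unary. They are all easy if $\mathrm P=\mathrm{NP}$. Some are not easy if $\mathrm E\ne\mathrm{NE}$, since $\mathrm{NP}\setminus\mathrm P$ then contains a tally language \cite{Book}.

\begin{Theorem}
There is a feasible family in $\mathrm{PRT[T]}\setminus\mathrm{PRT[O]}$ if and only if some tally search problem is not easy.
\end{Theorem}

\begin{proof}
Suppose that all tally search problems are easy, and let $\mathcal F$ be feasible. With $(i,j)$ coded by Cantor's pairing function, finding an element of the symmetric difference of $F_i$ and $F_j$ is a tally search problem. So in time polynomial in $i+j$ we can either find such an element or conclude that $F_i=F_j$. The learner of Proposition \ref{tournament} then has polynomial run-time, and $\mathcal F\in\mathrm{PRT[O]}$.

Conversely, suppose that $R$ is not easy. Define a feasible family by
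\[
F_{2n}=\{[0,2n,0,0]\},\qquad F_{2n+1}=F_{2n}\cup\{[3,2n+1,0,y]:R(1^n,y)\}.
\]
A teacher waits for $[0,2n,0,0]$ and passes it. It then passes the first other element of the enumeration, if there is one. The learner announces the second entry of each element it receives. So the family is in PRT[T].

Assume that an oracle learner $M$ learns this family within an increasing polynomial bound $p$. Given $1^n$, simulate $p(2n+1)$ steps of $M$ on the constant enumeration of $F_{2n}$, with oracle $F_{2n}$. Suppose that $1^n$ has a witness but no element of $F_{2n+1}\setminus F_{2n}$ is queried. Then the same computation begins a run on an enumeration of $F_{2n+1}$ with oracle $F_{2n+1}$. Its last hypothesis must be an index of both sets, although they differ. So whenever a witness exists, one can be read off from the queries. This makes $R$ easy, a contradiction.
\end{proof}

\end{document}
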